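# The Discretized Pursuit Algorithm in Dependent and Drifting Environments: An Exact Criterion for ε-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning Automata (LA) of the Pursuit type move their action probabilities towards the action with the best empirical record. The Discretized Pursuit Algorithm (DPA) is known to be ε-optimal when the responses to each action are independent and identically distributed. In this paper we remove both assumptions without changing the algorithm, and we determine how much drift it can bear. The responses may depend arbitrarily on the past. We only ask that their partial sums stay close to those of some sequence in a compact convex set $\mathcal D$ of reward vectors that share a best action. We define an explicit quantity $\Phi(\mathcal D)$ and prove that the DPA is ε-optimal in all such Environments *if and only if* $\Phi(\mathcal D)<0$. This holds for every $\mathcal D$ when there are at most 27 actions, and under a ratio condition for any number of actions. When the criterion fails, a single Environment sends the DPA to a wrong barrier with probability tending to one along a sequence of resolutions. A second criterion, exact for every $\mathcal D$ and every number of actions, decides whether the DPA stays at the optimal barrier when it is not stopped there. In particular, the DPA is ε-optimal in every stationary ergodic Environment with a unique best action.

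**Keywords:** *Learning Automata, Pursuit algorithms, DPA, ε-optimality, Non-stationary Environments, Fluid limits.*

## 1 Introduction

A Learning Automaton repeatedly chooses one of finitely many actions, receives a reward or a penalty from an Environment, and revises the probabilities with which it chooses [2]. It is called ε-optimal if a suitable learning parameter makes it settle on the best action with a probability as close to one as desired.

Estimator Algorithms base this revision on running estimates of the reward probabilities. The first of them were the Pursuit schemes of Thathachar and Sastry [3], which shift probability to the action whose estimate is currently the largest. Oommen and Lanctot [4] confined the probabilities to a finite grid and so obtained the DPA, which reaches a unit vector in finitely many steps.

The theory of these schemes assumes independent responses with constant reward probabilities. Applications need not have either property. For example, a variant of the DPA has been used to select channels in cognitive radio networks [10], where the occupancy of a channel is correlated in time and the load on all the channels rises and falls.

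### 1.1 Problem Statement

We ask in which Environments the unmodified DPA is ε-optimal.

**Prior Proofs:** The early analyses [4, 5] contained a gap, which Martin and Tilak [6] identified. Zhang, Oommen, Granmo and Jiao [1] then gave a new argument for the ε-optimality of the DPA. Theirs is the theorem that we improve. Later papers treat the finite-time behavior of the DPA [7], and its Bayesian [8] and hierarchical [9] relatives. As far as we know, all these analyses keep the classical model of the Environment.

**Non-stationary Environments:** Baba and Sawaragi [11] showed that the Linear Reward-Inaction scheme remains ε-optimal if one action is better than the others by a fixed amount at all times. Baba and Mogami [12] studied a hierarchical scheme under a separation hypothesis on the rewards. These results do not concern the DPA.

**The Obstacle:** Under a time trend, adaptively collected sample means can rank two actions in the wrong order even though their true order never changes. This form of Simpson's paradox, and the related bias in clinical trials, are well documented [13, 14]. The bandit literature responds by designing other sampling rules or estimators [15–17]. We are not aware of a result that says exactly when the paradox defeats a Pursuit scheme.

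**Contributions of this Paper:**

1. Theorem 8, our main result, gives a necessary and sufficient condition for ε-optimality over a class of dependent, drifting and possibly adversarial Environments. It also gives an exponential error bound and a convergence time linear in the resolution.
2. Theorem 9 gives a necessary and sufficient condition for the DPA to remain at the optimal barrier. Corollary 1 deduces the theorem of [1] and extends it to all response sequences with limiting frequencies and a unique best action.
3. Corollaries 2 and 3 evaluate the criterion. For two actions, about which we know only that one beats the other by $H$, the critical gap is $H_2\approx0.295$. The critical gap tends to $1/2$ as the number of actions grows. Unlike the scheme of [11], the DPA can fail even when the same action is the best, by a fixed amount, at every instant.

**Origin of the Techniques:** The passage to a deterministic limit is the ODE method of stochastic approximation, in its set-valued form [18, 19]. Weak compactness of controls, separation arguments and variations of the time variable are classical tools of optimal control [20]. The steps specific to this paper are Theorems 3, 4 and 7.

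## 2 Overview of the DPA and of the Environments

We use the following notation.

- $\alpha_1,\dots,\alpha_r$: the actions, where $r\ge2$. The optimal one is $\alpha_m$.
- $N$: the resolution. The step size is $\Delta=1/(rN)$.
- $P(t)=(p_i(t))$: the action probability vector. $P(0)$ is uniform.
- $v_i(t)$, $u_i(t)$: the numbers of selections and of rewards of $\alpha_i$.
- $\hat d_i=u_i/v_i$: the estimates. An action with the largest estimate is a *leader*.
- $e_i$: the $i$-th unit vector, also called a *barrier*.
- $\|\cdot\|$: the maximum norm.

At time $t\ge1$ the Environment fixes a vector $X(t)\in\{0,1\}^r$, where 1 denotes a reward. This vector may depend on the entire past. Given the past and $X(t)$, the LA draws an index $a(t)$ with law $P(t-1)$, observes only $X_{a(t)}(t)$, and updates its counts. With $\alpha_h$ a leader, it then applies this rule:

> **If** $X_{a(t)}(t)=1$ **Then** $p_i(t)=\max\{p_i(t-1)-\Delta,0\}$ for $i\ne h$, and $p_h(t)=1-\sum_{i\neq h}p_i(t)$.
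>
> **Else** $P(t)=P(t-1)$.

Ties and the value $0/0$ may be resolved in any way. The initial counts may be any numbers bounded independently of $N$. A *sample path* is any realization consistent with these rules.

Let $T_N$ be the first time at which $P(t)$ is a barrier. As in [1], we regard the barriers as absorbing, and we call the DPA **ε-optimal** in an Environment if
$$\Pr\{T_N<\infty,\ P(T_N)=e_m\}\to1\qquad(N\to\infty).$$
If the rule is left running, it can leave a barrier, because the leader can change. We therefore say that the DPA **locks in** if $T_N<\infty$ and $P(t)=e_m$ for all $t\ge T_N$ under the rule as written. All the processes below are defined by this unstopped rule.

A **range** is a nonempty compact convex set $\mathcal D\subset[0,1]^r$ with
$$H=\min_{d\in\mathcal D}\min_{j\ne m}(d_m-d_j)>0 .$$
An Environment **follows** $\mathcal D$ if
$$\xi_N=\inf_{d(1),d(2),\ldots\in\mathcal D}\ \sup_{t\ge1}\ \frac{\big\|\sum_{s\le t}(X(s)-d(s))\big\|}{t+N}$$
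tends to 0 in probability as $N\to\infty$.

The Azuma–Hoeffding inequality [21] states that a martingale with $M_0=0$ and increments bounded by 1 satisfies $\Pr\{|M_t|>z\}\le2e^{-z^2/(2t)}$. Summing over $t$ gives
$$\Pr\{|M_t|>\eta(t+N)\text{ for some }t\}\le\sum_{t\ge1}2e^{-\eta^2(t+N)/2}\le4\eta^{-2}e^{-\eta^2N/2}.\tag{1}$$

Two kinds of examples will be used.

- **(E1)** If $E[X(t)\mid\text{past}]\in\mathcal D$ for all $t$, then $\Pr\{\xi_N>\eta\}\le4r\eta^{-2}e^{-\eta^2N/2}$ by (1). The Environment still follows $\mathcal D$ if the condition fails on a fixed set of times of density zero.
- **(E2)** If $X$ is a fixed process, not influenced by the LA, and $t^{-1}\sum_{s\le t}X(s)\to d$ almost surely, then the Environment follows $\{d\}$.

The sampling noise is described by the $2r$ martingales
$$\sum_{s\le t}\big(\mathbf 1\{a(s)=i\}-p_i(s-1)\big),\qquad\sum_{s\le t}X_i(s)\big(\mathbf 1\{a(s)=i\}-p_i(s-1)\big).$$
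Let $\zeta_N$ be the supremum, over $i$ and $t$, of their absolute values divided by $t+N$. In every Environment, (1) gives
$$\Pr\{\zeta_N>\eta\}\le8r\eta^{-2}e^{-\eta^2N/2}.\tag{2}$$

## 3 Previous Results on the DPA's ε-optimality

The main assertion of [1], Theorem 6 there, is the following.

**Theorem 1.** *Suppose that the responses are independent over time, with constant reward probabilities $d_i$ and a unique best action $\alpha_m$. Then $\Pr\{p_m(\infty)=1\}\to1$ as $N\to\infty$.*

The published arguments first show that every action is tried often. They deduce that each $\hat d_i$ is probably close to $d_i$. They conclude by a monotonicity argument [4] or by a submartingale argument [1].

The second step has no counterpart under drift. Each estimate is then a weighted time average, and the weights differ between the actions. The leader is sampled mostly late and its rivals mostly early, so a general decline in the rewards harms the leader most. A larger $N$ does not help, because the decline may take place on the time scale $N$. We must therefore measure this bias and find out when it changes the final outcome. Our proofs use none of the earlier convergence results.

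## 4 The DPA's ε-optimality: An Exact Criterion

The proof has five steps.

1. We compute the estimates along the direct route from $P(0)$ to $e_m$.
2. We show that if a rival can catch up with $\alpha_m$ anywhere on this route, then it can be made to catch up for the first time exactly at the end.
3. We describe the deterministic limits of the DPA.
4. We show how to realize suitable limits in one Environment.
5. We use a tie at the end of the route to hold the DPA near $e_m$ for a long time. After that, a relatively short disturbance sends it to another barrier.

### 4.1 The Margin of a Range

While $\alpha_m$ leads, $P$ moves along the segment $Q(x)$, $1/r\le x\le1$, where
$$Q_m(x)=x,\qquad Q_j(x)=\frac{1-x}{r-1}\quad(j\ne m).$$
Put $\tilde d=\frac1{r-1}\sum_{j\ne m}d_j$. For $d\in\mathcal D$ we have $Q(x)\cdot d=xd_m+(1-x)\tilde d\ge H/r$. Define
$$w_i(x,d)=\frac{Q_i(x)}{Q(x)\cdot d},\qquad\pi(x)=\frac{1-x}{(r-1)x}.$$
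The weight $w_i$ is the mean number of selections of $\alpha_i$ per reward received. For $j\ne m$ we have $w_j=\pi w_m$, and $\pi$ decreases from 1 to 0.

A *schedule* is a measurable map $d:[1/r,1]\to\mathcal D$. For $x>1/r$ it determines
$$W_i(x)=\int_{1/r}^xw_i(s,d(s))\,ds,\qquad Y_i(x)=\frac1{W_i(x)}\int_{1/r}^xw_i(s,d(s))\,d_i(s)\,ds,$$
$$G(x)=Y_m(x)-\max_{j\ne m}Y_j(x).$$
The range *admits a tie* if $G(x)\le0$ for some schedule and some $x$. It *admits a reversal* if $G(x)<0$ is possible. Its two margins are
$$\mu(\mathcal D)=\inf_{d(\cdot)}G(1),\qquad\mu_*(\mathcal D)=\inf_{d(\cdot)}\ \inf_{1/r<x\le1}G(x).$$
Our criterion uses the following quantity, which involves no optimization over functions:
$$\Phi(\mathcal D)=\max_{j\ne m}\ \max_{0\le y\le1}\ \min_{0\le\lambda\le1}\int_{1/r}^1\max_{d\in\mathcal D}\frac{\lambda(1-x)(d_j-y)+(1-\lambda)x(y-d_m)}{xd_m+(1-x)\tilde d}\,dx.\tag{3}$$

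**Theorem 2.**

*(a) There is an $x_H>1/r$, depending only on $r$ and $H$, such that $G\ge H/2$ on $(1/r,x_H]$ for every schedule.*

*(b) $\mu_*(\mathcal D)\le0$ if and only if $\mathcal D$ admits a tie. If every range in a decreasing sequence admits a tie, then so does their intersection.*

*(c) $\mu(\mathcal D)>0$ if and only if $\Phi(\mathcal D)<0$.*

**Proof:** (a) The average of $d_j$ over $[1/r,x]$ with weight $w_m$ is at most $Y_m(x)-H$. Replacing the weight by $\pi w_m$ changes this average by at most $1/\pi(x)-1$, which tends to 0 as $x\to1/r$.

(b) Represent a schedule by $Z=(z_0,z)=(1,d)/(Q\cdot d)$. The functions obtained are exactly the measurable $Z$ that take values in the convex cone generated by $\{1\}\times\mathcal D$ and satisfy $Q\cdot z=1$. They obey $1\le z_0\le r/H$. Hence they form a bounded closed convex subset of $L^2$, which is weakly compact.

The numerator and the denominator of $Y_i(x)$ are $\int_{1/r}^x Q_iz_i$ and $\int_{1/r}^x Q_iz_0$. Both are linear in $Z$ and uniformly Lipschitz in $x$. For $x\ge x_H$ the denominator is bounded away from 0. So $G(x)$ converges whenever $Z$ converges weakly and $x\ge x_H$ converges. By (a), both assertions follow on extracting a subsequence. The same argument shows that the infimum defining $\mu$ is attained.

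(c) Let $K_{j,y}$ be the set of the points
$$\Big((r-1)\int_{1/r}^1w_j(d_j-y),\ \int_{1/r}^1w_m(y-d_m)\Big)$$
produced by all the schedules. It is a continuous linear image of the set in (b), so it is compact and convex. Now $\mu\le0$ if and only if $Y_j(1)\ge y\ge Y_m(1)$ for some schedule, some $j\neq m$ and some $y$. This says that some $K_{j,y}$ meets $[0,\infty)^2$.

By separation, $K_{j,y}$ meets $[0,\infty)^2$ if and only if its support function is nonnegative in every direction $(\lambda,1-\lambda)$. A measurable choice of the pointwise maximizer shows that this support function is the integral in (3). ∎

### 4.2 The First Tie Can Be Placed at the Barrier

Let $k(d)=d_m/\tilde d$. We call a range **tame** if at least one of the following holds:

- **(T1)** $r\le27$.
- **(T2)** $k$ is finite on $\mathcal D$, and $\max_{\mathcal D}k\le2\min_{\mathcal D}k+2$.

Since $k\ge1$, (T2) holds for every $r$ if $\tilde d\ge d_m/4$ on $\mathcal D$. It also holds if $k$ is a finite constant. A range contained in a tame range is tame.

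**Theorem 3.** *Let $\mathcal D$ be tame. Suppose that a schedule has $G>0$ on $(1/r,x_1)$ and $G(x_1)=0$, where $x_1<1$. Then $\mathcal D$ admits a reversal.*

**Proof:** Choose $j\ne m$ with $Y_j(x_1)=Y_m(x_1)=y$, and put
$$M(x)=\int_{1/r}^xw_m(d_m-y),\qquad J(x)=\int_{1/r}^xw_j(d_j-y).$$
Both functions vanish at $1/r$ and at $x_1$. Between these points, $J/W_j<M/W_m$.

*1. The sign of $M$.* Suppose that $M(x)\le0$ for some $x\in(1/r,x_1)$. Since $W_j(x)\ge\pi(x)W_m(x)$, we get $J(x)<\pi(x)M(x)$. On the other hand,
$$\pi(x)M(x)-J(x)=\int_x^{x_1}w_m\big[\pi(x)(d_j-d_m)+(\pi(s)-\pi(x))(d_j-y)\big]\,ds.$$
This is negative for $x$ near $x_1$, because $d_j-d_m\le-H$ and $\pi(x_1)>0$. Hence $M>0$ just to the left of $x_1$. Let $x_0\ge1/r$ be the last zero of $M$ before $x_1$. Then
$$M>0\text{ on }(x_0,x_1),\qquad J(x_0)\le0.\tag{4}$$

*2. An increasing function.* Let
$$\theta(x)=\frac{(1-x)\tilde d(x)}{Q(x)\cdot d(x)}\in[0,1-x].$$
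Let $g$ be the Lipschitz solution on $[x_0,x_1]$ of the linear equation
$$x(1-x)g'=1-(\theta-2x)g,\qquad g(x_0)=0.\tag{5}$$
The forcing term is positive, so $g\ge0$. We claim that $(\theta-2x)g<1$, and hence that $g'>0$ almost everywhere.

Assume (T1). From $\theta\ge0$ and (5) we get $((1-x)^2g)'\le(1-x)/x$. Using $x_0\ge1/27$ and $\ln(6x)\le6x-1$, we obtain
$$(1-x)^2g\le\ln(27x)-x+\tfrac1{27}\le0.542+5x.$$
Also $\theta-2x\le1-3x$, so the claim is clear for $x\ge1/3$. For $x<1/3$ it follows from
$$(1-x)^2-(1-3x)(0.542+5x)=16x^2-5.374x+0.458>0,$$
where the last inequality holds because the discriminant is negative.

Assume (T2), and let $k_0$ and $k_1$ be the minimum and the maximum of $k$. Then $\theta^-\le\theta\le\theta^+\le1-x$, where
$$\theta^+=\frac{1-x}{1-x+k_0x},\qquad\theta^-=\frac{1-x}{1-x+k_1x}.$$
Put $A=\theta^+-2x<1$ and $B=\theta^+(1-\theta^+)+2x(1-x)$. Differentiation gives $x(1-x)A'=-B$. Since $k_1-k_0\le k_0+2$,
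$$\theta^+-\theta^-=\theta^+\theta^-\frac{x}{1-x}(k_1-k_0)\le\theta^-(1-\theta^+)+2\theta^+\theta^-\frac x{1-x}\le B.$$
The function $F=1-Ag$ therefore satisfies
$$x(1-x)F'=-AF+g\,[B-A(\theta^+-\theta)]\ge-AF,\qquad F(x_0)=1.$$
It follows that $F>0$, and so $(\theta-2x)g\le Ag<1$. The claim is proved.

*3. Stretching the schedule.* Let $\psi=x(1-x)g$ on $[x_0,x_1]$, and let $\psi=0$ before $x_0$. With $d$ held fixed,
$$x(1-x)\,\partial_x\ln w_j=\theta-1,\qquad x(1-x)\,\partial_x\ln w_m=\theta.$$
Together with (5), these identities give, almost everywhere on $[x_0,x_1]$,
$$\psi'+\psi\,\partial_x\ln w_j=1,\qquad\psi'+\psi\,\partial_x\ln w_m=1+g.\tag{6}$$

For small $\omega>0$, the map $\varphi=x+\omega\psi$ is increasing and bi-Lipschitz on $[1/r,x_1]$, and $\varphi(x_1)<1$. Take the schedule $d\circ\varphi^{-1}$, extended arbitrarily beyond $\varphi(x_1)$. Let $M_\omega$ and $J_\omega$ be its values of $M$ and $J$ at $\varphi(x_1)$, with the same $y$. A change of variables gives
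$$M_\omega=\int_{1/r}^{x_1}w_m(\varphi(x),d(x))\,(d_m(x)-y)\,\varphi'(x)\,dx,$$
and similarly for $J_\omega$. By (6) and an integration by parts,
$$M_\omega=\omega\int_{x_0}^{x_1}(1+g)M'+O(\omega^2)=-\omega\int_{x_0}^{x_1}Mg'+O(\omega^2),$$
$$J_\omega=-\omega J(x_0)+O(\omega^2).$$
By (4) and Step 2, the coefficient of $\omega$ is strictly negative in $M_\omega$ and nonnegative in $J_\omega$. For the new schedule, $Y_m-Y_j=M_\omega/W_m-J_\omega/W_j$ at $\varphi(x_1)$. This is negative when $\omega$ is small. ∎

**Theorem 4.** *If $\mathcal D$ is tame and $\mu_*(\mathcal D)\le0$, then some schedule has $G>0$ on $(1/r,1)$ and $G(1)=0$. Consequently, for a tame range, the conditions $\mu_*>0$, $\mu>0$ and $\Phi<0$ are equivalent.*

**Proof:** Fix $d^0\in\mathcal D$. The ranges $\mathcal D_\nu=(1-\nu)d^0+\nu\mathcal D$ increase with $\nu\in[0,1]$. By Theorem 2(b), there is a smallest $\nu$ for which $\mathcal D_\nu$ admits a tie. It is positive, since a constant schedule has $G\ge H$.

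This $\mathcal D_\nu$ admits no reversal, because a reversal would survive a slight contraction of the schedule towards $d^0$. Take a schedule in $\mathcal D_\nu$ that has a tie. By Theorem 2(a) its function $G$ has a first zero, and by Theorem 3 this zero is at $x=1$.

Thus $\mu_*\le0$ implies $\mu\le0$. The converse holds because $\mu_*\le\mu$, and Theorem 2(c) completes the proof. ∎

### 4.3 The Fluid Limits of the DPA

We now measure time in units of $N$ steps. A *control* is a measurable function $d(\tau)$ with values in $[0,1]^r$. Let $\bar p(\tau)$ be a Lipschitz probability vector with $\bar p(0)$ uniform, and set
$$\bar v_i=\int_0^\tau\bar p_i,\qquad\bar u_i=\int_0^\tau\bar p_id_i,\qquad U=\sum_i\bar u_i,\qquad y_i=\bar u_i/\bar v_i\quad(\tau>0).$$
Almost everywhere,
$$y_i'=\bar p_i(d_i-y_i)/\bar v_i.\tag{7}$$
We say that $\alpha_h$ *leads strictly* if $y_h>y_i$ for all $i\ne h$. We call $\bar p$ a **fluid path** driven by $d$ if, whenever $\alpha_h$ leads strictly throughout $(\tau_1,\tau_2)$,
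$$\bar p_i(\tau)=\max\Big\{\bar p_i(\tau_1)-\frac{U(\tau)-U(\tau_1)}r,\,0\Big\}\qquad(i\ne h,\ \tau_1\le\tau\le\tau_2).\tag{8}$$

The path **lands** on $e_h$ at time $\tau^*$ if all of the following hold:

- $\tau^*$ is the first time at which $\bar p$ is a barrier, and $\bar p(\tau^*)=e_h$;
- $\alpha_h$ leads strictly at $\tau^*$;
- $U(\tau)>U(\tau^*)$ for $\tau>\tau^*$.

**Theorem 5.** *Consider a sequence of sample paths with $N\to\infty$ and $\zeta_N\to0$. There are a subsequence, a control $d$ and a fluid path driven by $d$ such that, locally uniformly in $\tau$ and with $t=\lfloor N\tau\rfloor$,*
$$\frac1N\sum_{s\le t}X(s)\to\int_0^\tau d,\qquad P(t)\to\bar p,\qquad\frac{u_i(t)}N\to\bar u_i,\qquad\frac{v_i(t)}N\to\bar v_i.$$
*If also $\xi_N\to0$, then $d(\tau)\in\mathcal D$ almost everywhere. If the path lands on $e_h$ at $\tau^*$, then along the subsequence $T_N/N\to\tau^*$, and eventually $P(T_N)=e_h$.*

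**Proof:** Each of the four rescaled quantities changes by at most $1/N$ per step. The Arzelà–Ascoli theorem gives Lipschitz limits along a subsequence. We let $d$ be the derivative of the first limit.

Since $\zeta_N\to0$, we may replace $v_i(t)$ by $\sum_{s\le t}p_i(s-1)$ and $u_i(t)$ by $\sum_{s\le t}p_i(s-1)X_i(s)$. The factors $p_i$ converge uniformly to a continuous function. The measures $N^{-1}\sum_sX_i(s)\delta_{s/N}$ converge weakly to $d_i\,d\tau$ on bounded intervals. This identifies the last two limits as $\bar u_i$ and $\bar v_i$.

As $\bar v_i(\tau)>0$ for $\tau>0$, the estimates converge to $y_i$ uniformly on compact subsets of $(0,\infty)$. Suppose that $\alpha_h$ leads strictly on a compact interval in $(0,\infty)$. Then it is eventually the DPA's leader at all the corresponding steps. For two such steps $t_1\le t$ and for $i\neq h$,
$$p_i(t)=\max\{p_i(t_1)-\Delta\cdot\#\{\text{rewards in }(t_1,t]\},\,0\}.\tag{9}$$
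Passing to the limit, and using continuity at the endpoints, gives (8).

If $\xi_N\to0$, the average of $d$ over any interval is a limit of averages of points of $\mathcal D$. It therefore lies in $\mathcal D$, and so does $d(\tau)$ at every Lebesgue point.

Finally, suppose that the path lands. For small $\omega>0$, $\alpha_h$ leads strictly on $[\tau^*-\omega,\tau^*+\omega]$. Moreover, for $i\ne h$,
$$\bar p_i(\tau^*-\omega)<\frac{U(\tau^*+\omega)-U(\tau^*-\omega)}r.$$
By (9), eventually $P(\lfloor N(\tau^*+\omega)\rfloor)=e_h$. The fluid path keeps a positive distance from all the barriers on $[0,\tau^*-\omega]$, and from those other than $e_h$ on $[0,\tau^*+\omega]$. The last assertion follows. ∎

We record two facts about fluid paths whose control takes values in $\mathcal D$.

**(F1)** *The action $\alpha_m$ leads strictly on some interval $(0,\tau_0)$.* Indeed, $\bar p_i=1/r+O(\tau)$, so that $y_i=\tau^{-1}\int_0^\tau d_i+O(\tau)$.

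**(F2)** *As long as $\alpha_m$ has led strictly from the start, and up to the arrival at $e_m$, we have $\bar p=Q(x(\tau))$ and $y_i(\tau)=Y_i(x(\tau))$.* Indeed, (8) gives $\bar p=Q(x(\tau))$ with
$$x'=\frac{r-1}r\,Q(x)\cdot d\in[Hx/2,\,1],\qquad\bar p_i\,d\tau=\frac r{r-1}\,w_i\,dx.$$
This bi-Lipschitz change of variable turns controls into schedules, and schedules into controls. Traversing the whole segment takes time at most $2\ln r/H$.

### 4.4 From Controls to a Single Environment

A fluid path on $[0,L]$ is **rigid** if all of the following hold:

- its control takes values in $\mathcal D$ near time 0;
- some action leads strictly at all but finitely many times in $(0,L]$;
- at each exceptional time, the control is constant on a right neighborhood, exactly two actions share the lead, and their right derivatives (7) differ.

A control $d$ on $[0,L]$ **forces** an event if, for some $\eta>0$, the event occurs on every sample path with
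$$N\ge\frac1\eta,\qquad\zeta_N\le\eta,\qquad\sup_{\tau\le L}\Big\|\frac1N\sum_{s\le N\tau}X(s)-\int_0^\tau d\Big\|\le\eta.\tag{10}$$

A control is **$\delta$-admissible** if it takes values in $\mathcal D$ outside a union $B$ of at most two intervals, and $B\cap[0,\tau]$ has length at most $\delta\tau$ for every $\tau$.

**Theorem 6.**

*(a) If a rigid path lands on $e_j$ before time $L$, then its control forces the event $\{T_N<\infty,\ P(T_N)=e_j\}$.*

*(b) Suppose that for every $\delta>0$, some $\delta$-admissible control forces an event $\mathcal A$. Then there is one Environment, not depending on $N$, in which $\limsup_N\Pr(\mathcal A)=1$. Its responses are independent. Their means $D(t)$ are deterministic and lie in $\mathcal D$ outside a set of times of density zero, so that the Environment follows $\mathcal D$. If the controls take all their values in $\mathcal D$, then $D(t)\in\mathcal D$ for every $t$.*

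**Proof:** (a) We first show that any fluid path with the same control coincides with the rigid one on $[0,L]$. Suppose that the two agree up to a time $\tau_1<L$. Then they have the same strict leader just after $\tau_1$. This follows from (F1) if $\tau_1=0$, from continuity if there is a strict leader at $\tau_1$, and from (7) otherwise.

By (8), just after $\tau_1$ both paths are given by the same Lipschitz function of $U$, and $U'=\bar p\cdot d$. By Gronwall's inequality they agree beyond $\tau_1$. This proves the uniqueness.

If no $\eta$ worked in (10), we could take offending sample paths with $\eta\to0$. By Theorem 5 a subsequence would converge to the rigid path, and would eventually have $P(T_N)=e_j$. This is a contradiction.

(b) Let $d^l$, defined on $[0,L_l]$, be $(1/l)$-admissible and force $\mathcal A$ with the constant $\eta_l$. Put $t_0=0$. Given $t_{l-1}$, choose $N_l>N_{l-1}$, let $t_l=\lfloor L_lN_l\rfloor$, and set
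$$D(t)=N_l\int_{(t-1)/N_l}^{t/N_l}d^l(\tau)\,d\tau\qquad(t_{l-1}<t\le t_l).$$
The first $t_{l-1}$ steps and the rounding contribute at most $(t_{l-1}+1)/N_l$ to the supremum in (10). By (1) and (2), we can take $N_l$ so large that $t_l>2t_{l-1}$ and that (10) holds for $N=N_l$ and $\eta=\eta_l$ with probability at least $1-1/l$. This is so however $D$ is continued after $t_l$.

For $t_{l-1}<t\le t_l$, the number of $s\le t$ with $D(s)\notin\mathcal D$ is at most
$$\frac tl+\sum_{i<l}\frac{t_i}i+4l.$$
This is $o(t)$, because the $t_i$ grow at least geometrically. By (E1), the Environment follows $\mathcal D$. ∎

### 4.5 A Tie at the Barrier Leads to a Wrong Barrier

**Theorem 7.** *Suppose that a schedule has $G>0$ on $(1/r,1)$ and $G(1)=0$. Then, for every $\delta>0$, some $2\delta$-admissible control on an interval $[0,L]$ drives a rigid path that lands before time $L$ on a barrier other than $e_m$.*

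**Proof:** Let $y^*=Y_m(1)=\max_{j\ne m}Y_j(1)$. Then $y^*\le\max_{\mathcal D}d_m-H$. Also $y^*>\min_{\mathcal D}d_m$, for otherwise $d_m=y^*$ almost everywhere along the schedule, and every $Y_j(1)$ with $j\ne m$ would be at most $y^*-H$. We can therefore choose $d^-,d^+\in\mathcal D$ and $c>0$ with
$$d_m^-\le y^*-2c,\qquad d_m^+\ge y^*+2c.$$

Fix $T\ge\max\{1+2\ln r/H,\ 5r/(H\delta)\}$, and write $q=1-\bar p_m$. We use three small parameters $\beta$, $\sigma$ and $\omega$, chosen in this order, with $2\sigma<\beta\le1/4$. On each piece we define the path by (8) with a designated leader, and we check that this action does lead strictly.

*Stage 1: Approach.* Use the control that (F2) associates with the schedule, until $q=\beta$. Throughout, $\alpha_m$ leads strictly. Let $\alpha_j$ have the largest estimate among the other actions at the end of this stage. At that time $y_m$ and $y_j$ are both $y^*+o(1)$ as $\beta\to0$. From now on, all the $\bar v_i$ are bounded below by a positive constant that does not depend on the three parameters.

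*Stage 2: Singling out one rival.* Apply $d_m=d_j=1$, with all the other coordinates 0, until $q=\sigma$. Since $q'\le-1/4$, this takes time at most $4\beta$.

The products $\bar v_m(1-y_m)$ and $\bar v_j(1-y_j)$ stay constant. The ratio $\bar v_j/\bar v_m$ decreases, because $\pi$ does. Hence $(1-y_m)/(1-y_j)$ stays below 1. Meanwhile $y_j$ increases strictly and the remaining estimates do not increase. So $\alpha_m$ continues to lead strictly. Once $q\le\beta/2$, we have $y_j\ge y_i+\kappa$ for all $i\ne m,j$, where $\kappa>0$ does not depend on $\sigma$.

Next apply the zero control until $y_m=y_j$. The vector $\bar p$ does not move. By (7), $y_m$ falls at a rate bounded away from 0, while the other estimates move at speed $O(\sigma)$.

The whole stage thus takes time $o(1)$ as $\beta\to0$, uniformly in $\sigma$. Fix $\beta$ so small that the stage ends before $T$, lasts at most $\delta$ times as long as Stage 1, and keeps $|y_j-y^*|\le c/2$.

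*Stage 3: Hovering.* Assume for the moment that
$$q\le2\sigma,\qquad|y_m-y^*|\le c,\qquad\tau\le T+1.\tag{11}$$
All the estimates other than $y_m$ then move at speed $O(\sigma)$. For small $\sigma$, it follows that $|y_j-y^*|\le3c/4$ and that $y_j\ge y_i+\kappa/2$ for $i\ne m,j$.

Let $E=y_m-y_j$. By (7), there are constants $0<c_1<c_2$ such that, for all small $\sigma$,
$$c_1\le E'\le c_2\ \text{ under }d^+,\qquad-c_2\le E'\le-c_1\ \text{ under }d^-.$$
Fix such a $\sigma$. Then fix $\omega>0$ with $(1+c_2/c_1)\omega\le\sigma/2$ and $c_2\omega<c/4$.

Starting from $E=0$, an *upward excursion* applies $d^+$ for time $\omega$, and then $d^-$ until $E=0$ again. A *downward excursion* exchanges the roles of $d^+$ and $d^-$. Each excursion lasts between $\omega$ and $\sigma/2$, and keeps $|E|<c/4$. During an upward excursion $\alpha_m$ leads strictly and $q$ does not increase. During a downward excursion $\alpha_j$ leads strictly and $q$ does not decrease. In both cases $|q'|\le1$.

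Make an upward excursion whenever $E=0$ and $q\ge\sigma$, and a downward one whenever $E=0$ and $q<\sigma$. Then
$$\sigma/2\le q\le3\sigma/2,\qquad|y_m-y^*|<c.$$
Hence (11) persists and no barrier is reached. End the stage at the first time $\tau_3\ge T$ at which an excursion ends. Only finitely many excursions are needed, and $\tau_3<T+1$.

*Stage 4: Departure.* Apply $d_j=1$ and $d_m=H/2$, with all the other coordinates 0, until $L=\tau_3+5r/H$. At $\tau_3$ we have $H/2<y_m=y_j<1$. By (7), $y_m$ starts to fall and never rises, $y_j$ never falls, and the other estimates never rise. So $\alpha_j$ leads strictly after $\tau_3$.

The sum $\bar p_m+\bar p_j$ does not decrease and is at least $1/2$. Therefore $U'\ge H/4$. By (8), the path lands on $e_j$ within time $4r/H$.

The lead is shared only at the endpoints of the excursions. At these times only $\alpha_m$ and $\alpha_j$ share it, and their right derivatives differ. The path is therefore rigid. The control leaves $\mathcal D$ only in Stages 2 and 4, and each of these lasts at most $\delta$ times the time that precedes it. The control is therefore $2\delta$-admissible. ∎

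### 4.6 The Criterion

**Theorem 8 (Main Theorem).** *Let $\mathcal D$ be a range.*

*(a) If $\mu_*(\mathcal D)>0$, there is an $\eta>0$, depending only on $\mathcal D$ and on the bound for the initial counts, such that in every Environment and for all $N\ge1/\eta$,*
$$\Pr\Big\{T_N\le\frac{3N\ln r}H,\ P(T_N)=e_m\Big\}\ge1-\Pr\{\xi_N>\eta\}-8r\eta^{-2}e^{-\eta^2N/2}.\tag{12}$$

*(b) Let $\mathcal D$ be tame, as it always is when $r\le27$. Then the DPA is ε-optimal in every Environment that follows $\mathcal D$ **if and only if** $\Phi(\mathcal D)<0$. In that case (12) holds.*

*(c) If $\mathcal D$ is tame and $\Phi(\mathcal D)\ge0$, there is one Environment with independent responses, whose reward vector lies in $\mathcal D$ outside a set of times of density zero, in which*
$$\limsup_{N\to\infty}\Pr\{T_N<\infty,\ P(T_N)\ne e_m\}=1.$$

**Proof:** (a) By (2), it suffices to find an $\eta$ such that the event in (12) occurs on every sample path with $N\ge1/\eta$, $\xi_N\le\eta$ and $\zeta_N\le\eta$. Suppose that there is none. Take offending sample paths with $\eta\to0$, and apply Theorem 5. The limiting control takes values in $\mathcal D$.

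By (F1), $\alpha_m$ leads strictly at first. By (F2), its lead is at least $\mu_*$ for as long as it has led strictly and the path has not passed its arrival at $e_m$. By continuity, it cannot lose the lead before or at that arrival. The arrival occurs by time $2\ln r/H$, and $U'\ge H\bar p_m>0$ around that time. So the path lands on $e_m$. By Theorem 5, the event eventually occurs along the subsequence, which is a contradiction.

(c) Theorem 4 supplies the schedule required in Theorem 7. By Theorem 6(a), the resulting controls force absorption at a wrong barrier. Theorem 6(b) then gives the Environment.

(b) If $\Phi<0$, then $\mu_*>0$ by Theorem 4, and (a) applies. If $\Phi\ge0$, then (c) applies. ∎

**Remark:** Suppose that $\mu_*>0$ and that an adversary, who sees the whole past, chooses a reward vector from $\mathcal D$ at each step. By (E1) and (12), the probability of error is at most $12r\eta^{-2}e^{-\eta^2N/2}$, uniformly over all such adversaries.

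## 5 The Difference between Reaching the Barrier and Remaining There

When the DPA is left running at $e_m$, the estimates of the inferior actions are frozen while $\hat d_m$ keeps changing. Locking in therefore needs a stronger condition. Put
$$a=\min_{d\in\mathcal D}d_m,\qquad b=\max_{d\in\mathcal D}\max_{j\ne m}d_j.$$

**Theorem 9.** *Let $\mathcal D$ be any range, with any number of actions. The probability of locking in tends to 1 in every Environment that follows $\mathcal D$ if and only if $a>b$. In that case, (12) holds for some $\eta>0$ with locking in added to the event. Otherwise, there is one Environment that follows $\mathcal D$ in which this probability has lower limit 0.*

**Proof:** Let $a>b$. Then $\mu_*\ge a-b>0$. As in Theorem 8(a), it suffices to consider a convergent sequence of sample paths with $N\to\infty$ and $\xi_N,\zeta_N\to0$, and to show that its members eventually lock in.

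The limit lands on $e_m$, and it has $y_m\ge a$ and $y_j\le b$ for $j\ne m$. Hence $T_N=O(N)$ and, for some $c>0$,
$$\hat d_j(T_N)\le b+o(1),\qquad u_m(T_N)-a\,v_m(T_N)\ge-o(N),\qquad v_m(T_N)\ge cN.$$
Let $t>T_N$, and suppose that $P(s)=e_m$ for $T_N\le s<t$. Only $\alpha_m$ is selected in $(T_N,t]$. So the other estimates are unchanged, $v_m(t)\ge c'(t+N)$ for a constant $c'>0$, and
$$u_m(t)-a\,v_m(t)\ge-o(N)-2\xi_N(t+N).$$
Thus $\hat d_m(t)\ge a-o(1)$, uniformly in $t$. For large $N$ the action $\alpha_m$ is still the only leader, and $P(t)=e_m$. Induction on $t$ proves that the DPA locks in.

Now let $a\le b$. Choose $d^a,d^b\in\mathcal D$ and $j\ne m$ with $d^a_m=a$ and $d^b_j=b$. Put $L_0=3\ln r/H$ and $K=(L_0+1)/b$. For $T\ge\max\{L_0,K/\delta\}$, the control
$$d^b\text{ on }[0,L_0),\qquad d^a\text{ on }[L_0,T),\qquad0\text{ on }[T,T+K),\qquad d^a\text{ on }[T+K,T+K+1]$$
is $\delta$-admissible. We claim that it forces a failure to lock in.

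If it did not, some sequence of sample paths that lock in would converge to a fluid path with this control. On $(0,L_0]$ we have $y=d^b$, so this path lands on $e_m$ before $L_0$. It stays there, because the sample paths do. Hence $y_j=b$ at all times.

The quantity $\bar u_m-b\bar v_m$ is at most $L_0$ at time $L_0$. It does not increase under $d^a$, and it falls by $L_0+1$ under the zero control. So $y_m<y_j$ throughout the last interval, on which $U'=a>0$. For large $N$, a reward therefore arrives while $\alpha_m$ is not a leader, and $P$ leaves $e_m$. This contradiction proves the claim, and Theorem 6(b) gives the Environment. ∎

**Corollary 1.** *Let the responses be a fixed process that is not influenced by the LA. Suppose that $t^{-1}\sum_{s\le t}X(s)\to d$ almost surely, where $H=d_m-\max_{j\ne m}d_j>0$. Then*
$$\Pr\{P(t)=e_m\text{ for all }t\ge3N\ln r/H\}\to1\qquad(N\to\infty).$$
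*For a deterministic response sequence, the convergence is exponentially fast in $N$.*

**Proof:** Apply Theorem 9 to $\mathcal D=\{d\}$, using (E2). For a deterministic sequence, $\xi_N\le\eta$ for all large $N$. ∎

Corollary 1 contains Theorem 1, whether or not the barriers are made absorbing. By Birkhoff's ergodic theorem, it covers every stationary ergodic response process with a unique best action. It also covers periodic Environments and Environments switched by an irreducible finite Markov chain, in which $\alpha_m$ need only be the best action on average.

## 6 Two Explicit Thresholds

### 6.1 A Common Load Factor

Fix $d\in[0,1]^r$ with a unique largest coordinate $d_m$, and let $d_j>0$ be a second largest coordinate. Consider the range $\mathcal D=\{\gamma d:1/\Lambda\le\gamma\le1\}$, in which a common factor scales all the reward probabilities. Let $f_i$ be the probability density on $[1/r,1]$ proportional to $w_i(x,d)$, and put
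$$I=\int_{1/r}^1\max\{d_jf_m-d_mf_j,\,0\}\,dx.$$
We have $0<I<d_j$, since $f_j$ is positive on $[1/r,1)$ and $f_j(1)=0<f_m(1)$.

**Corollary 2.** *Let $r\ge2$ be arbitrary.*

*(a) The DPA is ε-optimal in every Environment that follows $\mathcal D$ if and only if*
$$\Lambda<1+\frac{d_m-d_j}{I}.$$
*The corresponding condition for locking in is $\Lambda<1+(d_m-d_j)/d_j$, which is strictly stronger.*

*(b) If the second best action is unique and $\Lambda$ is large enough, then ε-optimality fails in an Environment with independent responses whose reward vector lies in $\mathcal D$ at every instant.*

**Proof:** (a) The ratio $k$ is constant, so $\mathcal D$ is tame. For the schedule $\gamma(x)d$, put $z=1/\gamma\in[1,\Lambda]$. Then $Y_i(1)=d_i/\int zf_i$. The densities of all the inferior actions coincide, so $G(1)\le0$ if and only if $\int z(d_jf_m-d_mf_j)\ge0$. The maximum of this integral over $z$ is $(\Lambda-1)I-(d_m-d_j)$. Now apply Theorems 2, 8 and 9.

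(b) Use the control $d$ until $\bar p=Q(x_0)$, then the zero control for time $K$, and then $d$ again. Let $\bar u_j^0$ and $\bar v_j^0$ be the values at the start of the pause. Choose $x_0$ so close to 1 that $\bar u_j^0/Q_j(x_0)>(r+2)/x_0$. Then choose $K$ so large that
$$\frac{\bar u_j^0}{\bar v_j^0+Q_j(x_0)K}>\frac{r+2}{x_0K}.\tag{13}$$

After the pause, designate $\alpha_j$ as the leader. Let $n_i$ be the part of $\bar v_i$ accumulated outside the pause. Then
$$y_i=\frac{d_in_i}{n_i+Q_i(x_0)K}.$$
For $i\ne m,j$ we have $n_i\le n_j$ and $d_i<d_j$, so $y_i<y_j$. Also, $y_j$ is at least the left side of (13), while $y_m$ is at most the right side for as long as $U\le r+2$. So $\alpha_j$ does lead strictly. We have $U<1$ during the pause and $U'\ge d_jx_0$ afterwards. By (8), the path lands on $e_j$ while $U<r+1$. End the control shortly after the landing.

During the pause, $1/y_m$ and $1/y_j$ are affine in time and change order, so they cross once, with different slopes. The other estimates stay below $y_j$. The path is thus rigid, and its control forces absorption at $e_j$ with some constant $\eta$.

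Replace the zero control by $d/\Lambda$, where $K/\Lambda\le\eta/2$. The new control takes all its values in $\mathcal D$, and it forces the same event with the constant $\eta/2$. Theorem 6(b) completes the proof. ∎

### 6.2 When Only the Gap Is Known

Let
$$\mathcal D^H=\{d\in[0,1]^r:d_m-d_j\ge H\text{ for all }j\ne m\}.$$
For $1/2\le\sigma\le1$, put
$$I_1=\int_{1/2}^\sigma\frac{x\,dx}{1-H+Hx},\qquad I_2=\int_{1/2}^\sigma\frac{(1-x)\,dx}{1-H+Hx}.$$

**Corollary 3.** *For each $r$ there is an $H_r\in(0,1/2]$ such that the DPA is ε-optimal in all the Environments that follow $\mathcal D^H$ if $H>H_r$, and is not if $H<H_r$. Moreover, $H_r\to1/2$ as $r\to\infty$. The value $H_2$ is the supremum of those $H$ for which some $\sigma\in[1/2,1]$ satisfies*
$$\frac{(1-H)I_2}{I_2+(\sigma-1-\ln\sigma)/H}\ \ge\ \frac{I_1+1-\sigma}{I_1+(1-\sigma)/H}.\tag{14}$$

A numerical evaluation of (14) gives $H_2\approx0.295$, with $\sigma\approx0.87$.

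**Proof:** The ranges $\mathcal D^H$ shrink as $H$ grows, so a threshold exists. It is positive by Corollary 2, and it is at most $1/2$ by Theorem 9.

*Many actions.* Fix $H<1/2$, and fix $\sigma\in(0,1)$ with $H+2\sigma/(1-\sigma)<1-H$. Let $A$ have $A_m=1$, $A_j=1-H$ for one $j\neq m$, and zeros elsewhere. Let $B$ have $B_m=H+\beta$ and all its other coordinates equal to
$$\beta=\frac{H(1-H)}{r-2+H}.$$
The segment $[A,B]$ lies in $\mathcal D^H$. On it $k=(r-1)/(1-H)$ is constant, so the segment is tame, and $xd_m\le Q\cdot d\le2xd_m$.

Use the schedule equal to $A$ on $[1/r,\sigma]$ and to $B$ afterwards. The two parts contribute at most $\sigma$ and at least $(1-\sigma)/2$ to $W_m(1)$. Therefore
$$Y_m(1)\le H+\beta+\frac{2\sigma}{1-\sigma}.$$
To $(r-1)W_j(1)$, the first part contributes at least $\int_{1/r}^\sigma\frac{1-x}{2x}dx$, which tends to infinity with $r$. The second part contributes at most $H^{-1}\ln(1/\sigma)$. So $Y_j(1)\to1-H$, and $G(1)<0$ for large $r$. Theorems 2(c) and 8(c), applied to the segment, give $H_r\ge H$ for all large $r$.

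*Two actions.* In the coordinates $(d_m,d_j)$, the range is the triangle with vertices $A=(1,1-H)$, $B=(H,0)$ and $C=(1,0)$. Inequality (14) says that $G(1)\le0$ for the schedule equal to $A$ before $\sigma$ and to $B$ after it. It remains to show that whenever $\mu\le0$, a schedule of this form has $G(1)\le0$.

Let $K_{j,y}$ meet $[0,\infty)^2$. Then $H\le y\le1-H$. Both inequalities are strict, since equality would force the constant schedule $B$ or $A$, and neither has a tie. Take a point of $K_{j,y}\cap[0,\infty)^2$ with the largest sum of coordinates. No other point of $K_{j,y}$ dominates it, so it maximizes some direction $(\lambda,1-\lambda)$ over $K_{j,y}$. Its schedule therefore maximizes the fraction in (3) for almost every $x$.

With $\pi=(1-x)/x$, the values of this fraction at $A$, $B$ and $C$ are respectively
$$\frac{\lambda\pi(1-H-y)-(1-\lambda)(1-y)}{1+\pi(1-H)},\qquad\frac{(1-\lambda)(y-H)-\lambda\pi y}H,\qquad-\lambda\pi y-(1-\lambda)(1-y).$$
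For $\pi>0$ the third value is smaller than the first. The first increases strictly with $\pi$, and the second does not increase. At any other point of the triangle, the value is a weighted mean of these three. So the maximizer is unique except at one $x$ at most, and it equals $A$ before some $\sigma$ and $B$ after it. ∎

## 7 Conclusions

The ε-optimality of the DPA requires neither independent responses nor constant reward probabilities. Limiting frequencies with a unique best action are enough. Under drift within a tame range, the exact condition is $\Phi(\mathcal D)<0$. It says that no rival can draw level with the best action by the end of the direct route to the barrier. For every range, the exact condition for remaining at the barrier is that the smallest reward probability of the best action exceed the largest reward probability of every rival.

Three questions are left open. For ranges that are not tame, which requires $r\ge28$, we have shown that $\mu_*>0$ is sufficient but not that it is necessary. The Environment of Theorem 8(c) leaves $\mathcal D$ on a set of times of density zero; Corollary 2(b) shows that failure is possible without such times, but we have not located the threshold for that narrower class. Finally, the constant $\eta$ in (12) comes from a compactness argument and is not explicit.

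## References

[1] X. Zhang, B. J. Oommen, O.-C. Granmo, and L. Jiao, "A formal proof of the ε-optimality of discretized pursuit algorithms," *Applied Intelligence*, 2015, doi:10.1007/s10489-015-0670-1.

[2] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Prentice Hall, 1989.

[3] M. A. L. Thathachar and P. S. Sastry, "Estimator algorithms for learning automata," in *Proc. Platinum Jubilee Conference on Systems and Signal Processing*, Bangalore, 1986, pp. 29–32.

[4] B. J. Oommen and J. K. Lanctot, "Discretized pursuit learning automata," *IEEE Trans. Systems, Man, and Cybernetics*, vol. 20, pp. 931–938, 1990.

[5] K. Rajaraman and P. S. Sastry, "Finite time analysis of the pursuit algorithm for learning automata," *IEEE Trans. Systems, Man, and Cybernetics, Part B*, vol. 26, pp. 590–598, 1996.

[6] R. Martin and O. Tilak, "On ε-optimality of the pursuit learning algorithm," *Journal of Applied Probability*, vol. 49, pp. 795–805, 2012.

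[7] X. Zhang, L. Jiao, B. J. Oommen, and O.-C. Granmo, "A conclusive analysis of the finite-time behavior of the discretized pursuit learning automaton," *IEEE Trans. Neural Networks and Learning Systems*, vol. 31, no. 1, pp. 284–294, doi:10.1109/TNNLS.2019.2900639.

[8] X. Zhang, B. J. Oommen, and O.-C. Granmo, "The design of absorbing Bayesian pursuit algorithms and the formal analyses of their ε-optimality," *Pattern Analysis and Applications*, 2017.

[9] R. O. Omslandseter, L. Jiao, X. Zhang, A. Yazidi, and B. J. Oommen, "The hierarchical discrete pursuit learning automaton: a novel scheme with fast convergence and epsilon-optimality," *IEEE Trans. Neural Networks and Learning Systems*, 2022, doi:10.1109/TNNLS.2022.3226538.

[10] Y. Song, Y. Fang, and Y. Zhang, "Stochastic channel selection in cognitive radio networks," in *Proc. IEEE GLOBECOM*, 2007, pp. 4878–4882.

[11] N. Baba and Y. Sawaragi, "On the learning behavior of stochastic automata under a nonstationary random environment," *IEEE Trans. Systems, Man, and Cybernetics*, vol. 5, 1975.

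[12] N. Baba and Y. Mogami, "A new learning algorithm for the hierarchical structure learning automata operating in the nonstationary S-model random environment," *IEEE Trans. Systems, Man, and Cybernetics, Part B*, vol. 32, 2002.

[13] S. S. Villar, J. Bowden, and J. Wason, "Response adaptive designs for binary responses: how to offer patient benefit while being robust to time trends?" arXiv:1703.04341.

[14] T. Fiez et al., "Best of three worlds: adaptive experimentation for digital marketing in practice," arXiv:2402.10870.

[15] R. Allesiardo, R. Féraud, and O.-A. Maillard, "Random shuffling and resets for the non-stationary stochastic bandit problem," arXiv:1609.02139.

[16] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, and M. Valko, "Best of both worlds: stochastic & adversarial best-arm identification," in *Proc. COLT*, 2018, pp. 918–949.

[17] L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou, and D. van der Hoeven, "Best arm identification for bandits with shifting means," arXiv:2610.10488.

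[18] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[19] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, vol. 44, pp. 328–348, 2005.

[20] L. Cesari, *Optimization: Theory and Applications*. Springer, 1983.

[21] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Mathematical Journal*, vol. 19, pp. 357–367, 1967.
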